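# Optimal Error Exponents for Over-parameterized Classification on Gaussian Mixtures with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum margin classifier can interpolate a sample from a high-dimensional two-class mixture and still have exponentially small risk. We ask how small the risk can be made, for a given mean and covariance, when both must be learned. Our benchmark is the class of all rotation-equivariant algorithms, which contains support vector machines, the usual kernel methods, and fully connected networks trained by gradient descent. For Gaussian mixtures, we show that a single convex program computes the optimal error exponent, including its leading constant, and returns a linear classifier that attains it. This holds in every dimensional regime, at the price of a vanishing fraction of extra samples. We also give a closed formula for the optimal exponent, up to constants, for every mean and covariance. The formula shows that the maximum margin classifier is optimal for flat spectra, but that for decaying spectra it can have constant risk when exponentially small risk is achievable.

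## 1 Introduction

Classifiers that fit their training data exactly can generalize well. The basic model for studying this benign overfitting in classification is a mixture of two clusters with means $\pm\mu$ and common covariance $\Sigma$ [5, 6, 11, 23]. Cao, Gu and Belkin [5] proved that, under sufficient over-parameterization, the maximum margin classifier trained on $n$ samples satisfies

$$R(\hat\theta_{\rm SVM})\le\exp\Big(-\frac{c\,n\|\mu\|^4}{n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|^2}\Big).\tag{1}$$

They also gave matching lower bounds for this classifier in two regimes. These results leave open whether another algorithm, such as a neural network, could do better on the same data.

Only parts of this question have been answered. The optimal exponent is known when $\Sigma$ is isotropic [19], and in low dimension, where $\Sigma$ can be estimated [7]. For unknown $\Sigma$ in high dimension, Minsker, Ndaoud and Shen [18] found the minimax exponent, up to constants, over all instances with given $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma\|_F$. That worst case does not depend on the decay of the spectrum or on the direction of $\mu$. Tsigler, Chamon, Frei and Bartlett [21] tracked both effects, but only for ridge regression.

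In this paper we determine the optimal exponent instance by instance. Our contributions are as follows.

- We give a polynomial-time linear classifier whose error exponent is at least $1-o(1)$ times that of every rotation-equivariant classifier, even a nonlinear one tuned to the true $(\mu,\Sigma)$. It uses $(1+o(1))n$ samples against the competitor's $n$. The dimension and condition number may be as large as $\exp(n^c)$. When they and the signal strength are polynomial in $n$, the result covers all risks between $e^{-n}$ and $e^{-\mathrm{polylog}(n)}$.
- We give an explicit formula for the optimal exponent, up to constant factors in the exponent and the sample size, with no condition on $\mu$, $\Sigma$ or $d$. The upper bound holds for sub-Gaussian mixtures.
- We show that (1) is optimal among all equivariant algorithms when $\|\Sigma\|_F^2\ge Cn\|\Sigma\|^2$. For eigenvalues $k^{-\alpha}$ with $\alpha\in(1/2,1)$, the maximum margin classifier can have constant risk while $\exp(-cn^{2\alpha})$ is achievable.
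- The main tool may be useful elsewhere. We show that, given their Gram matrix, Gaussian data with arbitrary covariance are nearly invariant in law under rotations that mix eigenvectors with neighbouring eigenvalues.

**Additional Related Work.** Limiting errors of regularized discriminant analysis for $d\asymp n$ were computed in [9]. Optimality within the class of spectral filters is studied in [15] and, for regression, in [16]. Buna, Liu and Rebeschini [4] obtained minimax excess risk rates for quickly decaying spectra. Equivariance has been used to prove lower bounds in [14, 20].

We borrow several ideas. The split of the spectrum into a head and a tail is from [2], learning in the span of a subsample is from [1], and our penalty is of square-root lasso type [3]. Passing from small Gaussian error to robustness is the principle behind randomized smoothing [8]. Step 3 of our proof is a blowing-up argument in the sense of [17].

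## 2 Problem Setting and Notation

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

**Mixture Model.** As in [5], $y$ is uniform on $\{\pm1\}$ and $x=y\mu+q\in\mathbb R^d$, where $q=\Sigma^{1/2}g$ is independent of $y$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$. In the eigenbasis of $\Sigma$, the entries of $g$ are independent, with mean zero, unit variance and sub-Gaussian norm at most $\sigma_u$. The mixture is Gaussian if $g\sim N(0,I)$. We put $z_i=y_ix_i$.

**Equivariant Classifiers.** A possibly randomized classifier is described by the mean $\psi(x)\in[-1,1]$ of its predicted label, which is a measurable function of $x$ and the training sample. Its risk is
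$$R(\psi)=\mathbb E\big[(1-y\psi(x))/2\mid\text{training sample}\big].$$
For a linear classifier we write $R(\theta)$. We call $\psi$ *equivariant* if it is unchanged when one orthogonal map is applied to all of $x,x_1,\dots,x_n$. It then depends on these vectors only through their inner products. The rule $\psi$ may be chosen with knowledge of $(\mu,\Sigma)$. Without some restriction of this kind, it could simply be the Bayes rule.

**Example 2.1.** The maximum margin classifier, ridge and logistic regression, spectral shrinkage, and machines with radial or inner-product kernels are equivariant. So is any network with a fully connected first layer, initialized with i.i.d. Gaussian weights and trained by gradient descent [14].

Averaging over the initialization does not hide good runs. If a run has risk at most $\delta$ with probability $2/3$, then Markov's inequality shows that the equivariant rule $\operatorname{sign}\psi$ has risk at most $6\delta$.

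**The Spectral Margin Classifier.** Fix $\varepsilon>0$, and let $M=\lceil\varepsilon n\rceil$, $N=n-1+M$ and $\ell=\lceil N^{1/4}\rceil$. The classifier uses $n+3M$ samples.

1. Let $m$ be the mean of $z_1,\dots,z_n$, and let $q_1,\dots,q_{n-1}$ be orthonormal contrasts of these vectors. Pair up the next $2M$ vectors $z_i$, and let $q_n,\dots,q_N$ be the differences divided by $\sqrt2$. Let $Q$ have rows $q_i^\top$. For a Gaussian mixture these rows are i.i.d. $N(0,\Sigma)$ and independent of $m$.
2. Put $A=QQ^\top$ and $a=Qm$. Write $Q=\sum_j\sqrt{\alpha_j}\,u_jv_j^\top$ with $\alpha_1\ge\alpha_2\ge\cdots$. Let $J$ be the largest multiple of $\ell$ not exceeding $(\min(N,d)-\lceil\varepsilon^3n\rceil)_+$. Cut $\{1,\dots,J\}$ into *blocks* $I$ of $\ell$ consecutive indices.
3. Let $F$ be the span of $m$, the vectors $\sum_{j\in I}\langle v_j,m\rangle v_j$ for all blocks $I$, and the $v_j$ with $j>J$. If $d\ge N$, also include
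$$Q^\top\big(A-(1-2^{-i})\alpha_NI\big)^{-p}a,\qquad 0\le i\le\ell,\quad 1\le p\le\ell.\tag{2}$$
4. For $w\in\mathcal W=\operatorname{span}(m,q_1,\dots,q_N)$ and $\gamma=\sqrt{\log n}/(\varepsilon\sqrt M)$, define
$$\mathcal N_\Sigma(w)=\|w\|_\Sigma+\gamma\min\Big\{\sum_{j\le J}|\beta_j|\,\|v_j\|_\Sigma:\ w-\sum_{j\le J}\beta_jv_j\in F\Big\}.$$
Let $\hat\mu,\hat\Sigma$ be the sample mean and covariance of the last $M$ vectors $z_i$. The classifier $\hat\theta_{\rm SM}$ is a maximizer in
$$\hat\rho=\max\{\langle w,\hat\mu\rangle:\ w\in\mathcal W,\ \mathcal N_{\hat\Sigma}(w)\le1\}.$$

The last step is a second-order cone program.

## 3 Main Results

Our main theorem shows that $\hat\rho^2/2$ is the optimal error exponent. Let
$$L=\log\big(nd(\lambda_1+\|\mu\|^2)/\lambda_d\big).$$

**Theorem 3.1.** *Consider a Gaussian mixture, and suppose that $\varepsilon\le c$ and $L/\varepsilon\le n^c$. Let $\psi$ be any equivariant classifier trained on the first $n$ samples. With probability at least $1-Cn^{-c}$, both of the following hold.*

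1. *The spectral margin classifier satisfies*
$$R(\hat\theta_{\rm SM})\le2\exp\big(-(1-C\varepsilon)\hat\rho^2/2\big).$$
2. *If $\hat\rho^2\le2n$, then*
$$R(\psi)\ge\exp\big(-(1+C\varepsilon)\hat\rho^2/2-(L/\varepsilon)^C\big).$$

*Consequently,*
$$\log\frac1{R(\hat\theta_{\rm SM})}\ \ge\ (1-C\varepsilon)\min\Big\{\log\frac1{R(\psi)},\,n\Big\}-(L/\varepsilon)^C.$$

When $L=O(\log n)$ we may take $\varepsilon=1/\log n$, and the additive term is polylogarithmic. The theorem needs no limiting spectrum, effective rank condition or alignment condition. It implies that, in this range of risks, depth and nonlinearity cannot improve the leading constant of the exponent. Since $\hat\rho$ is computed from the data, it also certifies what other equivariant methods cannot achieve.

**An Explicit Formula.** To see how the spectrum enters, define for real $n>0$
$$\kappa_n=\sup\Big\{\kappa>0:\sum_j\min(\lambda_j^2/\kappa^2,1)\ge n\Big\},\qquad\sup\emptyset=0.$$
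Let $\Sigma_n$ be $\Sigma$ with each eigenvalue replaced by $\max(\lambda_j,\kappa_n)$, and set
$$\mathcal E_n=\frac{(\mu^\top\Sigma_n^{-1}\mu)^2}{1+\|\Sigma_n^{-1}\mu\|_\Sigma^2}.$$

**Theorem 3.2.** *For all $n,d,\mu,\Sigma$, each of the following holds with probability at least $1-Ce^{-cn}$.*

1. *For a sub-Gaussian mixture, the polynomial-time equivariant classifier $\hat\theta$ of Appendix B satisfies $R(\hat\theta)\le C\exp(-c\,\mathcal E_{c_0n})$. Here the constants depend only on $\sigma_u$.*
2. *For a Gaussian mixture, every equivariant classifier satisfies $R(\psi)\ge c\exp(-C\mathcal E_{C_0n})$.*

The ratio $\mathcal E_n$ resembles the ridge regression bounds of [21]. Theorem 3.2 identifies the level $\kappa_n$ at which such a ratio becomes a limit for all equivariant algorithms.

**Implications for Specific Examples.** The first corollary characterizes when the mixture can be learned, up to a constant factor in the sample size.

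**Corollary 3.3.** *Consider Gaussian mixtures with $n\to\infty$. If $\mu^\top\Sigma_{c_0n}^{-1}\mu\to\infty$, then $R(\hat\theta)\to0$ in probability. If $\mu^\top\Sigma_{C_0n}^{-1}\mu$ stays bounded, no equivariant classifier has vanishing risk.*

The second compares the maximum margin classifier with the optimum. The bound (1) is proved in [5, Theorem 3.1], with probability $1-1/n$, under the conditions
$$\operatorname{tr}\Sigma\ge C\max\{n^{3/2}\|\Sigma\|,\ n\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\},\qquad\|\mu\|^2\ge C\|\mu\|_\Sigma.\tag{3}$$

**Corollary 3.4.** *Consider Gaussian mixtures with $n$ large.*

1. *If (3) holds and $\|\Sigma\|_F^2\ge C_0n\|\Sigma\|^2$, then the exponent in (1) is optimal among equivariant classifiers, up to constants.*
2. *Let $\Sigma=\operatorname{diag}(k^{-\alpha})$ with $\alpha\in(1/2,1)$ and $d\ge(Cn^{3/2})^{1/(1-\alpha)}$. Let $\mu=a_0(e_1+e_d)$ for a large constant $a_0$. With probability $1-O(1/n)$,*
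$$R(\hat\theta_{\rm SVM})\ge c\qquad\text{and}\qquad R(\hat\theta)\le C\exp(-c_\alpha n^{2\alpha}).$$

## 4 Proof of the Main Results

We prove Theorem 3.1 here and its supporting statements in Appendix A. The idea of the lower bound is as follows. A classifier with risk $e^{-t^2/2}$ must vote correctly throughout an ellipsoid of radius about $t$ around $\mu$. If $t$ exceeds $\hat\rho$, this ellipsoid contains a point $r$ orthogonal to $F$. We construct two configurations that look identical to the classifier and in which this point appears with opposite signs.

Put $K=L/\varepsilon$. The constant $c$ in the theorem is chosen last, so that every power $K^C$ below is at most $N^{1/100}$. We may assume that $n$ is large. "With high probability" means with probability $1-O(1/n)$. We rescale so that $\lambda_d=1$ and condition on the labels. We also replace $\psi$ by its odd part in $x$, which has the same risk, so that
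$$R(\psi)=\mathbb E_q(1-\psi(\mu+q))/2.$$

**Step 1. The Upper Bound and Its Dual.** Let $\rho=\max\{\langle w,\mu\rangle:w\in\mathcal W,\ \mathcal N_\Sigma(w)\le1\}$.

**Lemma 4.1.** *With high probability, $|\hat\rho-\rho|\le C\varepsilon(1+\rho)$ and part 1 of Theorem 3.1 holds. Moreover, there is always a vector $r$ with*
$$\|\mu-r\|_{\Sigma^{-1}}\le\rho,\qquad r\perp F,\qquad|\langle r,v_j\rangle|\le\gamma\rho\|v_j\|_\Sigma\quad(j\le J).\tag{4}$$

**Step 2. An Approximate Symmetry of the Data.** Group the eigenvectors of $\Sigma$ according to the interval $[2^k,2^{k+1})$ containing the eigenvalue. There are at most $2L$ groups. The groups of dimension at least $N/\varepsilon^4$ form the *tail* $T$, and the others form the *head* $H$. Subscripts denote the corresponding components. Put $\xi=m-\mu$, $\sigma=\|\Sigma_T\|_F$ and $\sigma_m=\|m_T\|_\Sigma$. Then
$$\dim H\le K^CN,\qquad\|\Sigma_T\|\le2\varepsilon^2\sigma/\sqrt N.\tag{5}$$
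If the tail is empty, all tail quantities are zero and conditions on them are omitted.

Condition on $m$. In each tail group $k$, choose a plane containing the components of $\mu$ and $m$. Let $Y_k\in\mathbb R^{N\times2}$ and $X_k\in\mathbb R^{N\times d_k}$ be the coordinates of $Q$ in this plane and in its orthogonal complement within the group. For a large constant $C_1$, set
$$\tau_k=\mathbb E(X_kX_k^\top)_{11}-C_12^k\sqrt{Nd_k}\ \ge0,\qquad B_k=X_kX_k^\top-\tau_kI.$$
Subtracting $\tau_k$ is what removes the dimension from our estimates. Let
$$\tau=\sum_k\tau_k,\qquad B=Q_TQ_T^\top-\tau I,\qquad\tilde A=A-\tau I=Q_HQ_H^\top+B,\qquad\tilde\alpha_j=\alpha_j-\tau.$$
Inverses of $\tilde A$ are pseudo-inverses if $d<N$.

The *state* is $W=(Q_H,(Y_k,B_k)_k)$. An invertible $N\times N$ matrix $G$ acts linearly on states by
$$GW=\big(GQ_H,(GY_k,GB_kG^\top)_k\big).$$
This action multiplies $a$, $Q_Tm_T$ and $Q_T\mu_T$ by $G$. It sends $B$ to $GBG^\top$ and $\tilde A$ to $G\tilde AG^\top$.

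With high probability (Appendix A.1), the following hold:

- **(T1)** $\|\xi_T\|_\Sigma\lesssim\sigma/\sqrt N\lesssim\sigma_m$.
- **(T2)** In the $\Sigma$ inner product, the Gram matrix of $q_{1,T}/\sigma,\dots,q_{N,T}/\sigma,m_T/\sigma_m$ is within $\varepsilon$ of $I$ in spectral norm.
- **(T3)** $\|Q_H\Sigma_H^{-1/2}\|\le K^C\sqrt N$, $\ \|B\|\le K^C\sigma\sqrt N$, $\ \|Q_Tm_T\|\lesssim\sigma_m\sqrt N$ and $\|Q_T\xi_T\|\lesssim\sigma$.
- **(T4)** $e^{-CL}\le\tilde\alpha_j\le e^{CL}$ for $j\le\min(N,d)$, and $\|m\|\le e^{CL}$.

Let $\delta=N^{-1/2}$. Call a block *regular* if the eigenvalue bounds in (T4) hold and $\log\tilde\alpha_j$ varies by at most $\delta$ on it. Under (T4), irregular blocks contain at most $CL\ell/\delta\lesssim LN^{3/4}$ indices.

Let $\mathcal G$ be the product, over regular blocks $I$, of the rotation groups of $\operatorname{span}(u_j:j\in I)$. For $O\in\mathcal G$, let $G_O$ equal $\tilde A^{1/2}O\tilde A^{-1/2}$ on these subspaces and the identity on their orthogonal complement. Then $\|G_O\|\le e^{\delta/2}$, and $G_OW$ has exactly the same Gram matrix $A$ as $W$.

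**Proposition 4.2.** *Given $m$, let $P$ be the law of $W$, and let $\bar P$ be the law of $G_OW$ for $O$ uniform on $\mathcal G$. Then $\mathrm{KL}(P\|\bar P)\le K^CN^{3/4}$.*

**Step 3. From Small Risk to a Contradiction.** Let $\bar\psi(x)=\mathbb E\,\psi(x+e^{-L}g)$ with $g\sim N(0,I)$. This classifier is odd, equivariant and $e^L$-Lipschitz. Write $\bar\psi[b,p,s]$ for its value at a point $x$ with
$$\langle q_j,x\rangle=b_j\ \ (j<n),\qquad\langle m,x\rangle=p,\qquad\|x\|^2=s.$$
Set this value to zero if there is no such point. For $b\in\mathbb R^N$, define the *vote*
$$\Psi(b,p,s)=\frac1{2M}\sum_{i=n}^N\sum_\pm\bar\psi\big[(b_j\pm A_{ji})_{j<n},\ p\pm a_i,\ s\pm2b_i+A_{ii}\big].$$
When $(b,p,s)=(Qx,\langle m,x\rangle,\|x\|^2)$, the vote is the average of $\bar\psi(x\pm q_i)$ over the rows that $\psi$ has not seen. Given $m$, it depends on the data only through $(A,a)$, and
$$\Psi(-b,-p,s)=-\Psi(b,p,s).\tag{6}$$

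A *displacement* is a triple $\omega=(h_H,f,e)$, where $h_H$ is a head vector, $f\in\mathbb R^N$ and $e\in\mathbb R$. It represents a point $\mu-h$, with $f$ standing for $Q_Th_T$ and $e$ for $\langle m_T,h_T\rangle$. Its size is given by
$$|\omega|^2=\|h_H\|_{\Sigma^{-1}}^2+\|f\|^2/\sigma^2+e^2/\sigma_m^2.$$
Its *profile* at a state $W$ is the triple
$$\begin{aligned}b&=Q_H(\mu_H-h_H)+Q_T\mu_T-f,\\ p&=\langle m,\mu\rangle-\langle m_H,h_H\rangle-e,\\ s&=\|\mu_H-h_H\|^2+\|\mu_T\|^2-2e.\end{aligned}\tag{7}$$

Fix $t\in[t_0,3\sqrt N]$, where $t_0$ is a sufficiently large constant power of $K$. We use two properties of a state.

- $W$ is *$t$-robust* if $\Psi(b,p,s')>0$ whenever $(b,p,s)$ is the profile of some $\omega$ with $|\omega|\le(1+3\varepsilon)t$, and $|s'-s|\le\varepsilon t\sigma$.
- $W$ is *$t$-balanced* if (T3) and (T4) hold and some $\omega$ with $|\omega|\le(1+2\varepsilon)t$ has a profile with $b\in\operatorname{span}(u_1,\dots,u_J)$ and, for all $j\le J$ and all blocks $I$,
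$$p=a^\top\tilde A^{-1}b,\qquad|\langle u_j,b\rangle|\le\frac{K^Ct\tilde\alpha_j}N,\qquad\sum_{j\in I}\frac{\langle u_j,a\rangle\langle u_j,b\rangle}{\alpha_j}=0.\tag{8}$$

**Lemma 4.3.** *There is a constant $C_2$ such that, with high probability, $R(\psi)\le\Phi(-(1+C_2\varepsilon)t)$ implies that $W$ is $t$-robust.*

**Lemma 4.4.** *With high probability, $\rho\le t$ implies that $W$ is $t$-balanced.*

**Lemma 4.5.** *Let $W$ be $t$-balanced, and let $\mathcal G_a=\{O\in\mathcal G:G_Oa=a\}$. The set of $O\in\mathcal G_a$ for which $G_OW$ is $t$-robust has Haar measure at most $\exp(-N^{7/8})$.*

We can now prove the theorem.

*Proof of Theorem 3.1.* Part 1 is in Lemma 4.1. For part 2, let $E_t$ be the set of $t$-robust states whose $\mathcal G_a$-orbit contains a fraction at most $\exp(-N^{7/8})$ of $t$-robust states. Under $\bar P$, the state is uniform on its $\mathcal G$-orbit, and hence on its $\mathcal G_a$-orbit. Thus $\bar P(E_t)\le\exp(-N^{7/8})$. Data processing and Proposition 4.2 give
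$$P(E_t)\le\frac{\mathrm{KL}(P\|\bar P)+\log2}{N^{7/8}}\le K^CN^{-1/8}.$$
By Lemma 4.5, a state that is both $t$-robust and $t$-balanced lies in $E_t$. Lemmas 4.3 and 4.4 therefore give
$$\mathbb P\big(\rho\le t,\ R(\psi)\le\Phi(-(1+C_2\varepsilon)t)\big)\le K^CN^{-1/8}.$$

Take a union bound over the $O(K)$ values $t=t_0(1+\varepsilon)^i\le3\sqrt N$. If $\hat\rho^2\le2n$, then $\rho\le2\sqrt N$ by Lemma 4.1. Using the smallest grid value $t\ge\rho$, we obtain
$$R(\psi)\ge\Phi\big(-(1+C\varepsilon)\max(\rho,t_0)\big).$$
Part 2 follows from Lemma 4.1 and the bound $\Phi(-x)\ge ce^{-x^2/2}/x$ for $x\ge1$. The final claim combines the two parts, using part 1 alone if $\hat\rho^2>2n$. ∎

## 5 Conclusion and Future Work

We have determined the optimal error exponent of equivariant learning on Gaussian mixtures with unknown covariance, and shown that an efficient linear classifier attains it. The maximum margin classifier is optimal up to constants for flat spectra and can be far from optimal otherwise.

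The sharp constant is proved only for Gaussian noise, without label flips, and for exponents between $(L/\varepsilon)^C$ and $n$. Removing these restrictions is a natural next step. It would also be interesting to find a variant of gradient descent whose implicit bias attains the optimal exponent.

## Appendix A. Completing the Proof of Theorem 3.1

### A.1 Standard facts

Below, $Z$ is a $p\times q$ standard Gaussian matrix.

- **(F1)** [22] For $\Gamma\succeq0$, with probability at least $1-2e^{-x}$,
$$\|Z\Gamma Z^\top-(\operatorname{tr}\Gamma)I\|\lesssim\sqrt{p+x}\,\|\Gamma\|_F+(p+x)\|\Gamma\|.$$
This is the Hanson–Wright inequality combined with a net.
- **(F2)** [22, Section 9.1] If $S$ lies in the unit ball and $w(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|$, then with probability at least $1-2e^{-x^2}$,
$$\sup_{v\in S}\big|\|Zv\|-\sqrt p\|v\|\big|\lesssim w(S)+x.$$
- **(F3)** [10, Appendix A] If $p\ge q$, the smallest singular value of $Z$ is below $x(p-q+1)/\sqrt p$ with probability at most $(Cx)^{p-q+1}$.
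- **(F4)** [13] On any product of copies of $SO(\ell)$,
$$\operatorname{Ent}(f)\le\frac C\ell\int\sum_{i<j}\frac{(\partial_{ij}f)^2}{f},$$
where the $\partial_{ij}$ generate the coordinate-plane rotations of the factors. On any product of spheres of dimension at least $\ell-2$ and radius at most $R$, two sets of measure at least $e^{-x}$, with $x\ge1$, are within distance $CR\sqrt{x/\ell}$.

Properties (T1)–(T3) follow from (F1) and (5). The lower bound on $\sigma_m$ also uses Anderson's inequality. The off-diagonal column in (T2) has norm $\|Q_T\Sigma m_T\|/(\sigma\sigma_m)\lesssim\sqrt N\|\Sigma_T\|/\sigma$.

The upper bounds in (T4) follow from Markov's inequality. If the tail is empty, the lower bound follows from (F3). Otherwise (F1) gives $B_k\succeq I$ for every $k$ when $C_1$ is large. With the same $\tau_k$, this remains true if $Q$ is extended to $2N$ independent rows.

### A.2 Proof of Lemma 4.1

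Condition on $(Q,m)$, and let $\Pi$ project onto $\Sigma^{1/2}F$. Suppose that $\mathcal N_\Sigma(w)\le1$, with optimal coefficients $\beta_j$. Then
$$|\langle g,\Sigma^{1/2}w\rangle|\le\|\Pi g\|+\sum_j|\beta_j|\,|\langle(I-\Pi)g,\Sigma^{1/2}v_j\rangle|.$$
Since $\dim F\lesssim\varepsilon^3n$, the set $\Sigma^{1/2}\{\mathcal N_\Sigma\le1\}$ has width at most
$$\sqrt{\dim F}+C\sqrt{\log n}/\gamma\lesssim\varepsilon\sqrt M.$$
Apply (F2) to this set and to each normalized $\Sigma^{1/2}v_j$, and apply Gaussian concentration to $\hat\mu$. With high probability, for all $w\in\mathcal W$,
$$|\mathcal N_{\hat\Sigma}(w)-\mathcal N_\Sigma(w)|+|\langle w,\hat\mu-\mu\rangle|\le C\varepsilon\,\mathcal N_\Sigma(w).$$
This gives the comparison of $\hat\rho$ and $\rho$. It also gives $\langle\hat\theta_{\rm SM},\mu\rangle\ge\hat\rho-C\varepsilon$ and $\|\hat\theta_{\rm SM}\|_\Sigma\le1+C\varepsilon$. Since $R(\theta)=\Phi(-\langle\theta,\mu\rangle/\|\theta\|_\Sigma)$, part 1 of the theorem follows for $\hat\rho\ge1$. It is trivial for $\hat\rho<1$.

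On the subspace of pairs $(w,\beta)$ with $w-\sum_j\beta_jv_j\in F$, we have
$$\langle w,\mu\rangle\le\rho\Big(\|w\|_\Sigma+\gamma\sum_j|\beta_j|\|v_j\|_\Sigma\Big).$$
By the Hahn–Banach theorem, $\langle w,\mu\rangle=\langle w,h\rangle+\sum_jc_j\beta_j$ on this subspace, where $\|h\|_{\Sigma^{-1}}\le\rho$ and $|c_j|\le\gamma\rho\|v_j\|_\Sigma$. Then $r=\mu-h$ satisfies (4). ∎

### A.3 Proof of Proposition 4.2

Let $e^{-V}$ be the Lebesgue density of $W$. It is invariant under the action of orthogonal matrices.

**Derivatives of $V$.** We claim that there is $\Lambda=\Lambda(W)$ with $\mathbb E\Lambda\le K^CN$ such that, for every symmetric $D$ of rank at most two,
$$\big|\partial_\phi V(e^{\phi D}W)\big|\le\Lambda\|D\|,\qquad\partial_\phi^2V(e^{\phi D}W)\le\Lambda\|D\|^2\qquad\text{at }\phi=0.\tag{9}$$
Take $\|D\|=1$. The head and the tail groups are independent, so their contributions add. The head contributes $\frac12\operatorname{tr}(e^{2\phi D}Q_H\Sigma_H^{-1}Q_H^\top)$, which satisfies the claim by (5).

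Consider one tail group. Drop the index $k$ from the matrices, and rescale so that the group's eigenvalues lie in $[1,2]$. Let $\Omega$ be its inverse covariance, with index 1 for the plane and index 2 for the complement. Write $X=S^{1/2}U$, where $S=XX^\top$ and $UU^\top=I$. Lebesgue measure in $X$ is proportional to $(\det S)^{(d_k-N-1)/2}\,dS\,dU$. Hence, up to a constant, $(Y,S,U)$ has negative log-density
$$V_U=\tfrac12\operatorname{tr}(Y\Omega_{11}Y^\top)+\operatorname{tr}(Y^\top S^{1/2}U\Omega_{21})+\tfrac12\operatorname{tr}(SU\Omega_{22}U^\top)-\tfrac{d_k-N-1}2\log\det S.$$
The density vanishes to high order where $S$ becomes singular, so its extension by zero is $C^2$.

The matrix $\Omega_{22}$ differs from the inverse covariance of a row of $X$ by a matrix of rank at most two and norm at most one. By (F1) and (F3), the following bounds hold in $L^p$ for each fixed $p$:
$$\|Y\|+\|X\Omega_{21}\|\lesssim\sqrt N,\qquad\|S\|\lesssim d_k,\qquad\|S^{-1}\|\lesssim1/d_k,$$
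$$\|S-\tau_kI\|+\|X\Omega_{22}X^\top-d_kI\|\lesssim\sqrt{Nd_k}.$$
We multiply such bounds using Hölder's inequality.

Hold $U$ fixed and move $(Y,S)$ along the curve in (9). The derivatives $S'$ and $S''$ have rank at most six and norm $O(\sqrt{Nd_k})$. The terms of $V_U$ are handled as follows.

- The first two derivatives of the first term are $O(N)$.
- In the second term, $U\Omega_{21}=S^{-1/2}X\Omega_{21}$ has norm $O(\sqrt{N/d_k})$. The matrix $S^{1/2}$ and its first two derivatives have norm $O(\sqrt{d_k})$. So the first two derivatives of this term are $O(N)$.
- The gradient in $S$ of the last two terms is
$$\tfrac12S^{-1/2}\big(X\Omega_{22}X^\top-(d_k-N-1)I\big)S^{-1/2}.$$
It has norm $O(\sqrt{N/d_k})$, so its pairings with $S'$ and $S''$ are $O(N)$. The Hessian contributes at most $d_k\|S^{-1}\|^2\|S'\|_F^2=O(N)$.

Integrating out $U$ gives
$$V'=\mathbb E[V_U'\mid W],\qquad V''=\mathbb E[V_U''\mid W]-\operatorname{Var}(V_U'\mid W).$$
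Summing over the at most $2L$ groups proves (9).

**Flows that fix the Gram matrix.** We may assume the eigenvalue bounds in (T4), since otherwise $\mathcal G$ is trivial. Almost surely $\tilde\alpha_1,\dots,\tilde\alpha_J$ are simple. For $i<j\le J$, put $\Delta=\log(\tilde\alpha_i/\tilde\alpha_j)$ and
$$E=e^{\Delta/2}u_iu_j^\top-e^{-\Delta/2}u_ju_i^\top.$$
Then $E\tilde A+\tilde AE^\top=0$. So the flow $W\mapsto e^{\phi E}W$ fixes $\tilde A$, and it is $2\pi$-periodic. For pairs within regular blocks, these flows generate the action of $\mathcal G$.

Each flow preserves Lebesgue measure. To see this, expand $E=\sum_\nu E_\nu(\tilde A)\mathsf e_\nu$ in a fixed basis of matrices. The divergence of the flow's vector field is a multiple of $\operatorname{tr}E=0$, plus
$$\sum_\nu dE_\nu(\tilde A)\big[\mathsf e_\nu\tilde A+\tilde A\mathsf e_\nu^\top\big].$$
The same formula computes the divergence of the field $\tilde A\mapsto E\tilde A+\tilde AE^\top$ on symmetric matrices. That field is zero, so the sum vanishes.

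**Fisher information.** Let $\partial_{ij}$ denote differentiation along this flow. Integrating by parts on its closed orbits gives
$$\mathcal I_{ij}:=\mathbb E[(\partial_{ij}V)^2\mid A]=\mathbb E[\partial_{ij}^2V\mid A].$$
By orthogonal invariance and polar decomposition, $V(e^{\phi E}W)=V(e^{D_\phi}W)$, where $D_\phi=\frac12\log(e^{\phi E^\top}e^{\phi E})$. At $\phi=0$,
$$D'=\sinh(\Delta/2)(u_iu_j^\top+u_ju_i^\top),\qquad D''=\tfrac12[E^\top,E]=\sinh(\Delta)(u_ju_j^\top-u_iu_i^\top).$$

Let $\bar\Lambda=\mathbb E[\Lambda\mid A]$. Let $\pi_j$ be the conditional expectation, given $A$, of the first derivative in (9) for $D=u_ju_j^\top$. Then $|\pi_j|\le\bar\Lambda$. Put $\chi_j=\pi_j-\bar\Lambda\log\tilde\alpha_j$. Since $\sinh^2(\Delta/2)\le\Delta\sinh\Delta$, (9) gives
$$0\le\mathcal I_{ij}\le\sinh(\Delta)(\pi_j-\pi_i)+\bar\Lambda\sinh^2(\Delta/2)\le\sinh(\Delta)(\chi_j-\chi_i).$$
Thus nonnegativity of the Fisher information forces $\chi_j$ to be nondecreasing. Its total increase is $O(L\bar\Lambda)$ by (T4). The increases over different blocks telescope, so
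$$\sum_{I\text{ regular}}\ \sum_{i<j\text{ in }I}\mathcal I_{ij}\lesssim\ell^2\delta L\bar\Lambda.$$

Finally, the action of $\mathcal G$ preserves Lebesgue measure, so $\bar P$ has density $\int e^{-V(G_OW)}dO$. By (F4),
$$\mathrm{KL}(P\|\bar P)=\int\operatorname{Ent}_O\big(e^{-V(G_OW)}\big)\,dW\lesssim\ell\delta L\,\mathbb E\Lambda\le K^CN^{3/4}.\qquad∎$$

### A.4 Proof of Lemma 4.3

Condition on the first $n$ samples, and assume the stated bound on $R(\psi)$. Let
$$\mathcal L=H\oplus\Sigma\cdot\operatorname{span}(m_T,q_{1,T},\dots,q_{n-1,T}).$$
Let $\Pi$ project onto the tail vectors that are orthogonal to $\Sigma^{1/2}w$ for every $w\in\mathcal L\cup\{\mu,m,q_1,\dots,q_{n-1}\}$. This subspace has codimension at most $2n+1$ in the tail. Put $D=\Pi\Sigma\Pi/\sigma$. By (5) and interlacing,
$$\|D\|_F\le1,\qquad\|D\|\le2\varepsilon^2/\sqrt N,\qquad\operatorname{tr}(\Sigma D)\ge0.9\sigma.$$

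Let $C_3$ be a constant to be fixed below. For $h\in\mathcal L$ with $\|h\|_{\Sigma^{-1}}\le(1+5\varepsilon)t$, and for $|\eta|\le C_3\varepsilon t$, define
$$x(h,\eta,g)=\mu-h+\Sigma^{1/2}(I+\eta D)g.$$
The parameter $\eta$ does not affect the inner products with the training sample. It adds
$$2\eta\,g^\top\Sigma Dg+\eta^2g^\top D\Sigma Dg\tag{10}$$
to the squared norm. Write $q_i=\Sigma^{1/2}g_i$. By the Hanson–Wright inequality, with high probability $g_i^\top\Sigma Dg_i\ge\sigma/2$ and $\|Dg_i\|\le2$ for all $i\ge n$. By (5) and $t\le3\sqrt N$, the expression (10) at $g=\pm g_i$ then takes every value in $[-C_3\varepsilon t\sigma/2,\,C_3\varepsilon t\sigma/2]$.

**One shift.** By the Neyman–Pearson lemma, the error of $\psi$ under $N(\mu-h,\Sigma)$ is at most $\Phi(-(C_2-5)\varepsilon t)$. Introducing $\eta$ and smoothing $\psi$ change the whitened covariance to $I+\Gamma$, where $\|\Gamma\|\le1/2$ and $\|\Gamma\|_F\le3|\eta|+1$. The likelihood ratio of this change has second moment $\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_F^2}$. If $C_2$ is large compared with $C_3$, the Cauchy–Schwarz inequality gives
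$$\mathbb E_g\big[1-\bar\psi(x(h,\eta,g))\big]\le e^{-\varepsilon^2t^2}.$$

**All shifts.** Given $h$ and numbers $\eta_{i,\pm}$, call an index $i\ge n$ *bad* if $\bar\psi(x(h,\eta_{i,\pm},\pm g_i))<0.8$ for one of the two signs. The probability that at least $M/10$ indices are bad is at most $2^M(10e^{-\varepsilon^2t^2})^{M/10}$.

The parameters $(h,(\eta_{i,\pm}))$ have a net of mesh $e^{-CL}$ and size $\exp(K^CN)$. Since $t\ge t_0$, a union bound over this net succeeds with high probability. Because $\bar\psi$ is $e^L$-Lipschitz, for every choice of parameters at least $0.9M$ indices then have both values at least $0.7$.

**Profiles.** Assume also (T1) and (T2), and let $|\omega|\le(1+3\varepsilon)t$. By (T2), we can extend $h_H$ to $h\in\mathcal L$ with
$$\langle q_j,h_T\rangle=f_j\ \ (j<n),\qquad\langle m,h_T\rangle=e,\qquad\|h\|_{\Sigma^{-1}}\le(1+5\varepsilon)t.$$
The points $\mu-h\pm q_i$ have exactly the training inner products that appear in $\Psi(b,p,s')$. Their squared norms exceed those in the vote by
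$$(s-s')+2\langle\xi_T,h_T\rangle+\|h_T\|^2\pm2\big(f_i-\langle q_i,h_T\rangle\big).$$
The first three terms are $O(\varepsilon t\sigma)$, by (T1), (5) and $t\le3\sqrt N$. Also $\|f-Q_Th_T\|\lesssim t\sigma$ by (T2). So for all but $M/10$ indices, the last term is $O(t\sigma/\sqrt M)=O(\varepsilon t\sigma)$.

Fix $C_3$ large enough that these discrepancies can be cancelled exactly through (10). Then at least $80\%$ of the terms of the vote are at least $0.7$, and the others are at least $-1$. The vote is therefore positive. ∎

### A.5 Proof of Lemma 4.4

We first show that, with high probability,
$$\|Q^\top u_j\|_\Sigma\le K^C\tilde\alpha_j/\sqrt N\qquad(j\le J).\tag{11}$$
Let $n_0=\lceil\varepsilon^3n\rceil$. Append to $Q$ an independent matrix $Q'$ with $\lfloor n_0/4\rfloor$ rows drawn from $N(0,\Sigma)$. Let $\mathbf A$ be the enlarged Gram matrix minus $\tau I$. By Appendix A.1, $\mathbf A\succeq0$ with high probability.

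By interlacing, the $n_0$ smallest eigenvalues of $\mathbf A$ are at most $\tilde\alpha_J$. Let $\Pi$ project onto their eigenvectors, with ties broken uniformly at random. Then $\mathbf B=(\mathbf A+\tilde\alpha_JI)^{-1}$ satisfies
$$\Pi/(2\tilde\alpha_J)\preceq\mathbf B\preceq I/\tilde\alpha_J.$$
The range of $\Pi$ is uniformly distributed. Representing it as the span of a Gaussian matrix and using (F3), we see that the corner of $\Pi$ indexed by the new rows is at least $c(n_0/N)I$ with high probability. Block inversion now gives
$$\|(\tilde A+\tilde\alpha_JI)^{-1}QQ'^\top\|=\|\mathbf B_{12}\mathbf B_{22}^{-1}\|\lesssim N/n_0.$$
Hence $\|Q'Q^\top u_j\|\lesssim\tilde\alpha_jN/n_0$ for $j\le J$. Since $Q'$ is independent of $Q$, we also have $\|Q'Q^\top u_j\|\ge c\sqrt{n_0}\,\|Q^\top u_j\|_\Sigma$ for all $j$ with high probability. This proves (11).

Take $r=\mu-h$ from (4), and put $\omega=(h_H,Q_Th_T,\langle m_T,h_T\rangle)$. By (T2), $|\omega|\le(1+\varepsilon)t$. Its profile has $b=Qr$ and $p=\langle m,r\rangle$. All required properties of $b$ follow from (4) and (11), because $\langle u_j,b\rangle=\sqrt{\alpha_j}\langle v_j,r\rangle$.

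It remains to arrange $p=a^\top\tilde A^{-1}b$. We have $p=0$ because $m\in F$. If the tail is empty, then $\tilde A=A$, and summing the block identities gives $a^\top A^{-1}b=0$.

Otherwise, (T4) and $0\le\tau\le e^{CL}$ give an integer $0\le i\le CL$ with $\tilde\alpha_N\le2^{-i}\alpha_N<2\tilde\alpha_N$. For $\tau'=(1-2^{-i})\alpha_N$, the series
$$\tilde A^{-1}=\sum_{\nu\ge1}(\tau-\tau')^{\nu-1}(A-\tau'I)^{-\nu}$$
converges with ratio at most $1/2$. By (2) and $r\perp F$, its first $\ell$ terms contribute nothing to $a^\top\tilde A^{-1}b$. Hence
$$|a^\top\tilde A^{-1}b|\le2^{-\ell}e^{CL}\le1.$$
Changing $e$ by at most one makes the identity exact. Since $\sigma_m\ge c$ by (T1), this changes $|\omega|$ by $O(1)\le\varepsilon t$. ∎

### A.6 Proof of Lemma 4.5

Suppose that the set has measure greater than $\exp(-N^{7/8})$. Let $\omega=(h_H,f,e)$ and $(b,p,s)$ be as in (8).

**Two nearly opposite profiles.** On a regular block $I$, let $\tilde a_I$ and $\tilde b_I$ be the components of $\tilde A^{-1/2}a$ and $\tilde A^{-1/2}b$. The ratio $\tilde\alpha_j/\alpha_j$ varies by a factor at most $e^\delta$ on $I$. The last identity in (8) therefore gives
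$$|\langle\tilde a_I,\tilde b_I\rangle|\lesssim\delta\|\tilde a_I\|\|\tilde b_I\|.$$
Let $\tilde b_I^\perp$ be the part of $\tilde b_I$ orthogonal to $\tilde a_I$, and let $\tilde\alpha_I=\max_{j\in I}\tilde\alpha_j$. For $O$ uniform on $\mathcal G_a$, the vector
$$\zeta(O)=\big(\tilde\alpha_I^{-1/2}O\tilde b_I^\perp\big)_{I\text{ regular}}$$
is uniform on a product of spheres centred at zero. By (8), their radii are at most $K^Ct\sqrt\ell/N$.

Apply (F4) to the image of our set under $\zeta$ and to the negative of this image. We obtain $O,O'$ in the set with
$$\|\zeta(O)+\zeta(O')\|\le K^CtN^{7/16}/N.$$
Write $G=G_O$ and $G'=G_{O'}$, and define $w=-\tilde A^{-1}(Gb+G'b)$. The components parallel to the $\tilde a_I$ contribute at most $K^C\delta t/\sqrt N$ to $\|w\|$. The irregular blocks contribute at most $K^CtN^{3/8}/N$. Hence
$$\sqrt N\|w\|\le K^CN^{-1/16}t.\tag{12}$$

**Making them exactly opposite.** At the state $G'W$, the displacement $(h_H,G'f,e)$ has size at most $(1+3\varepsilon)t$ and profile $(G'b,p,s)$. Since $G'W$ is robust,
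$$\Psi(G'b,p,s)>0.\tag{13}$$

At the state $GW$, consider the displacement
$$\big(h_H-(GQ_H)^\top w,\quad Gf-GBG^\top w,\quad e-\langle GQ_Tm_T,w\rangle\big).$$
By (T3) and (12), its size is at most $e^{\delta/2}|\omega|+K^C\sqrt N\|w\|\le(1+3\varepsilon)t$. Let $(b^*,p^*,s^*)$ be its profile. Using (7), $G\tilde AG^\top=\tilde A$ and $Ga=a$, together with the same identities for $G'$, we find
$$b^*=Gb+\tilde Aw=-G'b,\qquad p^*=p+\langle a,w\rangle=p-2a^\top\tilde A^{-1}b=-p.$$
For the last coordinate,
$$s^*-s=\big(2\langle w,Gb\rangle+w^\top\tilde Aw\big)+2\langle w,G(Q_T\xi_T+f)\rangle-w^\top GBG^\top w.$$
The first bracket equals $\|G'b\|_{\tilde A^{-1}}^2-\|Gb\|_{\tilde A^{-1}}^2=0$. By (T3), the remaining terms have absolute value at most
$$Ct\sigma\|w\|+K^C\sigma\sqrt N\|w\|^2.$$
This is at most $\varepsilon t\sigma$, by (12) and $t\le3\sqrt N$.

Since $GW$ is robust, $\Psi(-G'b,-p,s)>0$. The states $GW$ and $G'W$ have the same $(A,a)$, and hence the same vote function. This contradicts (6) and (13). ∎

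## Appendix B. Proof of Theorem 3.2

Let $\kappa=\kappa_{c_0n}$ in part 1 and $\kappa=\kappa_{C_0n}$ in part 2. Let $\bar\Sigma$ and $\mathcal E$ be the corresponding modified covariance and exponent. In this appendix, $H=\{j:\lambda_j>\kappa\}$ and $T$ is its complement. Put
$$\mathsf a=\mu^\top\bar\Sigma^{-1}\mu=\|\mu_H\|_{\Sigma^{-1}}^2+\frac{\|\mu_T\|^2}\kappa,\qquad\mathsf b=\|\bar\Sigma^{-1}\mu\|_\Sigma^2=\|\mu_H\|_{\Sigma^{-1}}^2+\frac{\|\mu_T\|_\Sigma^2}{\kappa^2},$$
where the tail terms are absent if $\kappa=0$. Then $\mathcal E=\mathsf a^2/(1+\mathsf b)$, $\mathsf b\le\mathsf a$ and $\mathsf b\le1+\mathcal E$. We condition on the labels throughout.

### B.1 The upper bound

Split the sample into thirds. Let $m$ be the mean of the $z_i$ in the first third. Let $Q$ consist of $\lfloor c_1n\rfloor$ normalized differences of disjoint pairs from the second third. Let $\hat\theta$ be Fisher's linear discriminant, fitted on the last third within the span $F$ of $m$ and the rows of $Q$. We choose $c_1$ small and then $c_0\ll c_1$.

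We use the following fact [22, Theorem 4.6.1]. The second-moment matrix of $p$ independent, centred, isotropic sub-Gaussian vectors in dimension at most $cp$ is within $1/20$ of $I$, with probability at least $1-2e^{-cp}$. All events below have probability $1-Ce^{-cn}$. We may assume that $\mathcal E$ exceeds a large constant, so that $\mathsf a\ge1$.

We claim that $F$ contains a vector $w$ with $\langle w,\mu\rangle/\|w\|_\Sigma\ge c\sqrt{\mathcal E}$. If $\kappa=0$, then $d<c_0n$ and $F=\mathbb R^d$, so $w=\Sigma^{-1}\mu$ works.

Otherwise, $|H|\le c_0n$ and $\|\Sigma_T\|_F^2\le c_0n\kappa^2$. The smallest singular value of $Q_H\Sigma_H^{-1/2}$ is at least $c\sqrt n$, and $\|m_H-\mu_H\|_{\Sigma^{-1}}\le1$. So the minimum-norm solution of $Q_H^\top\beta=m_H-\kappa\Sigma^{-1}\mu_H$ satisfies $\|\beta\|\lesssim\sqrt{(1+\mathsf b)/n}$. Set
$$w=m-Q^\top\beta=\kappa\bar\Sigma^{-1}\mu+\zeta,\qquad\zeta=m_T-\mu_T-Q_T^\top\beta.$$
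The vector $\beta$ depends only on head coordinates. Given these, $\Sigma_T^{-1/2}\zeta$ has independent centred entries of sub-Gaussian norm $O(\sqrt{(1+\mathsf b)/n})$. The Hanson–Wright and Hoeffding inequalities give
$$\|\zeta\|_\Sigma\lesssim\kappa\sqrt{1+\mathsf b},\qquad|\langle\zeta,\mu\rangle|\le\tfrac14\sqrt{1+\mathsf b}\,\|\mu_T\|_\Sigma\le\kappa\mathsf a/2.$$
Thus $\langle w,\mu\rangle\ge\kappa\mathsf a/2$ and $\|w\|_\Sigma\lesssim\kappa\sqrt{1+\mathsf b}$, which proves the claim.

Project the last third onto $F$ and whiten it. By the claim, its population mean $\nu$ satisfies $\|\nu\|\ge c\sqrt{\mathcal E}\ge1$. Its sample mean and covariance are within $1/10$ of $\nu$ and $I$. In these coordinates, the fitted discriminant is therefore within $\|\nu\|/4$ of $\nu$. Hence $\langle\hat\theta,\mu\rangle/\|\hat\theta\|_\Sigma\ge\|\nu\|/2$, and the sub-Gaussian tail bound completes the proof. ∎

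### B.2 The lower bound

If $\kappa=0$, the Bayes risk $\Phi(-\sqrt{\mathsf b})$ already gives the result. Otherwise, let $D=\min(\Sigma/\kappa,I)$, taken eigenvalue by eigenvalue. Then $\|D\|\le1$ and $\|D\|_F^2=C_0n$. The vector $\nu=D\Sigma^{-1/2}\mu$ has $\|\nu\|^2=\mathsf b$.

Let $Z=\mathbf 1\mu^\top+G\Sigma^{1/2}$ have rows $z_i^\top$, where $G$ is standard Gaussian. For $\beta\in\mathbb R^n$, write $s=\sum_i\beta_i$ and
$$w_\beta=D\Sigma^{-1/2}Z^\top\beta=s\nu+DG^\top\beta.$$
If $C_0$ is large, (F1) shows that the following hold for all $\beta$, with probability $1-Ce^{-cn}$:

- The component of $DG^\top\beta$ orthogonal to $\nu$ has norm at least $\sqrt n\|\beta\|$.
- Its component along $\nu$ has norm at most $2\sqrt n\|\beta\|$.
- $\|G\Sigma^{1/2}\mu_T\|\le2\kappa\sqrt{n\mathsf b}$.

Since $|s|\le\sqrt n\|\beta\|$, the first two statements imply $|s|\sqrt{1+\mathsf b}+\sqrt n\|\beta\|\lesssim\|w_\beta\|$. Therefore
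$$\langle\beta,Z\mu_T\rangle\le\kappa\big(|s|\mathsf a+2\sqrt{n\mathsf b}\,\|\beta\|\big)\lesssim\kappa\sqrt{1+\mathcal E}\,\|w_\beta\|.$$
So there is a vector $e$ with $\|e\|\lesssim\sqrt{1+\mathcal E}$ and $\langle\beta,Z\mu_T\rangle=\kappa\langle e,w_\beta\rangle$ for all $\beta$. Since $\kappa D\preceq\Sigma$, the vector $r=\mu_T-\kappa\Sigma^{-1/2}De$ satisfies
$$Zr=0,\qquad\|\mu-r\|_{\Sigma^{-1}}\lesssim\sqrt{1+\mathcal E},\qquad\|r\|_\Sigma\lesssim\kappa\sqrt{1+\mathcal E}.$$

An equivariant classifier sees the test point $yr+q$ only through $Zq$ and
$$\|q\|^2+2y\langle r,q\rangle+\|r\|^2.$$
Condition on $Zq$ and $\langle r,q\rangle$. Then $\|q\|^2$ is a quadratic polynomial in Gaussian variables. By interlacing, its variance is at least $2\sum_{j>n+1}\lambda_j^2\ge\kappa^2$.

By [12], if $f$ is such a polynomial, then $f$ and $f+h$ are within $C(|h|/\sqrt{\operatorname{Var}f})^{1/2}$ in total variation, for every constant $h$. So when $|\langle r,q\rangle|\le c\kappa$, the observations under the two labels are within total variation $1/2$. This event has probability at least $c/\sqrt{1+\mathcal E}$. The error $R_r$ of any equivariant classifier on $yr+q$ is therefore at least $c/\sqrt{1+\mathcal E}$.

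Finally, the Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives
$$R_r^2\le R(\psi)\exp\big(\|\mu-r\|_{\Sigma^{-1}}^2\big).$$
Hence $R(\psi)\ge c\exp(-C\mathcal E)$. ∎

## Appendix C. Proof of Corollaries

*Proof of Corollary 3.3.* In the notation of Appendix B, $\mathsf a^2/(1+\mathsf a)\le\mathcal E\le\mathsf a^2$. The claims follow from Theorem 3.2. ∎

*Proof of Corollary 3.4.* In part 1, $\kappa_{C_0n}^2=\|\Sigma\|_F^2/(C_0n)\ge\|\Sigma\|^2$. Hence
$$\mathcal E_{C_0n}=\frac{C_0n\|\mu\|^4}{C_0n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2}.$$
This has the same order as the exponent in (1), so Theorem 3.2 gives the claim.

In part 2, we have $\|\Sigma\|=1$, $\|\Sigma\|_F=O(1)$, $\operatorname{tr}\Sigma\ge d^{1-\alpha}$ and $\|\mu\|_\Sigma\asymp\|\mu\|\asymp a_0$, with constants depending on $\alpha$. So (3) holds, and $n\|\mu\|_\Sigma^2\ge C(\|\Sigma\|_F^2+n\|\Sigma\|^2)$. Under these conditions, [5, Theorem 3.2] states that with probability $1-1/n$,
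$$R(\hat\theta_{\rm SVM})\ge c\exp(-C\|\mu\|^4/\|\mu\|_\Sigma^2).$$
The right side is bounded below by a constant.

On the other hand, $\sum_k\min(k^{-2\alpha}/\kappa^2,1)\asymp\kappa^{-1/\alpha}$ for $d^{-\alpha}\le\kappa\le1$. Thus $\kappa_{c_0n}\asymp n^{-\alpha}$. Since $\lambda_d\le n^{-3\alpha}$, we obtain $\mathsf a\asymp n^\alpha$ and $\mathsf b=O(1)$. Therefore $\mathcal E_{c_0n}\asymp n^{2\alpha}$, and Theorem 3.2 completes the proof. ∎
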